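# Number of Frequent and Closed Patterns in Uncorrelated Databases: a Prime-Power Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random database with $m$ independent attributes of density $p$, and a relative frequency threshold $r$ with $p^{d+1}<r<p^d$. Lhote, Rioult and Soulet showed that the average numbers of frequent and closed patterns are both equivalent to $\binom md$. We ask what remains of this law when the attributes are only pairwise uncorrelated. We prove that the order $m^d$ always remains, and that the constant in front of it depends on the arithmetic of $1/p$. If $1/p$ is not a prime power, the law holds in every uncorrelated database once $r/p^d$ is close enough to 1. If $1/p$ is a prime power and $d\ge2$, it can fail at every such threshold. For $r/p^d$ close to 1 we find the exact worst constant, which is attained by projective geometries. For a fixed ratio $r/p^d$ and small $r$, the worst constant is exponential in $1/r$ when $1/p$ is a prime power, and at most polynomial otherwise. Finally, 4-wise independence restores the law for every $p$, while 3-wise independence does not suffice.

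**Keywords:** data mining, frequent and closed patterns, pairwise independence, matroids

## 1 Introduction

The cost of pattern mining is largely determined by the number of frequent patterns. In the worst case, this number is exponential in the number $m$ of attributes. Lhote *et al.* (2005a) proved that random databases behave very differently. When the entries are independent and the threshold is proportional to the number of objects, the average number of frequent patterns is equivalent to a binomial coefficient $\binom md$. So is the average number of closed patterns, which therefore bring no compression. The authors attribute this last fact to the absence of correlations in their model.

This explanation suggests a question: **is the absence of correlations enough?** Independence is a condition on exponentially many patterns. Absence of correlation concerns only pairs of attributes, and it can be checked on a given database. We therefore assume nothing about patterns of three or more attributes.

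The answer has two parts. The exponent $d$ survives for every density $p$. The leading constant, and with it the usefulness of closed patterns, depends on whether $1/p$ is a prime power. For example, take a threshold slightly below $p^3$. An uncorrelated database of density $1/5$ may have about $5\cdot10^5\binom m3$ frequent patterns, and one of density $1/7$ about $5\cdot10^{12}\binom m3$. Every uncorrelated database of density $1/6$ has $(1+o(1))\binom m3$.

The large examples come from linear algebra over finite fields. The main work is to prove that nothing can replace them at the other densities, although the databases are given no algebraic structure. We show that an excess of frequent patterns produces matroids of exponential size, and we then apply the Growth Rate Theorem of matroid theory.

Section 2 gives the definitions and discusses earlier work. Section 3 states the results for boolean attributes, and Section 4 those for multi-valued attributes. Sections 5 and 6 contain open problems and a conclusion. The proofs are in Appendices A and B.

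## 2 Preliminaries

### 2.1 Notations

A database is a boolean matrix with $n$ objects (rows) and a set $\mathcal A$ of $m$ attributes (columns). A *pattern* is a subset $A$ of $\mathcal A$. Its *support* is the set of objects that contain all its attributes. We write $\mu(S)=|S|/n$ for a set $S$ of objects, and $f(A)=\mu(\mathrm{support}(A))$. We abbreviate $A\cup\{x\}$ to $A+x$, and $\{a,b\}$ to $ab$.

**Definition 1 (frequent, closed and maximal patterns)**
*Given a threshold $r$, a pattern $A$ is frequent if $f(A)\ge r$. A frequent pattern is closed if all its proper supersets have a smaller frequency. It is maximal if none of them is frequent.*

The numbers of frequent, closed and maximal patterns are denoted by $F$, $C$ and $M$. They satisfy $M\le C\le F$.

### 2.2 Matroids and projective geometries

We describe a matroid by its rank function $h$, and refer to Oxley (2011) for the terminology. We use one deep result.

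**Growth Rate Theorem** (Geelen, Kung & Whittle, 2009). *Consider a class of matroids that is closed under minors and isomorphism and does not contain all simple matroids of rank 2. Then either there is a constant $c$ such that its simple members of rank $j$ have at most $cj^2$ elements, or it contains all matroids representable over some finite field $\mathbb F_q$.*

For a prime power $q$, the projective geometry $PG(j-1,q)$ is the matroid of the one-dimensional subspaces of $\mathbb F_q^j$. Its characteristic polynomial is

$$\sum_I(-1)^{|I|}y^{\,j-h(I)}=\prod_{i=0}^{j-1}(y-q^i).\tag{1}$$

### 2.3 Related work

The starting point is Theorems 3 and 6 of Lhote *et al.* (2005a). The analysis was extended to Markovian rows (Lhote *et al.*, 2005b) and to general sources, including dynamical ones (Lhote, 2010). These extensions rest on assumptions about whole rows, such as an exponential decay of the probability of a pattern with its length. Pairwise independence only gives a decay inversely proportional to the length. Emilion & Lévy (2009) and the recent preprint arXiv:2612.13217 study closed patterns more finely, with independent entries. We know of no earlier result on the leading constant under a pairwise hypothesis.

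Several of our tools are borrowed.

- Lemma 1 is a standard second-moment bound of Johnson type. Its second part belongs to the study of $k$-wise independent bits (Benjamini *et al.*, 2012).
- Counting by regular and exceptional steps follows Alon & Rödl (2005), and Theorem 1 is a direct application of their method. The containers used for Theorem 4 go back to Kleitman & Winston (1982).
- Turning the logarithmic sizes of projections into a matroid is an idea from the Elekes–Szabó problem (Bays & Breuillard, 2021).
- The gluing in Lemma 5 is the usual Cauchy–Schwarz construction of cubes, related to the copy step of Zhang & Yeung (1998).
- The probabilistic reading of (1) comes from the critical problem of Crapo & Rota (1970).

## 3 Results with the transactional framework

### 3.1 Hypothesis

We fix a density $p\in(0,1)$ and put $t=1/p$. The threshold is

$$r=\lambda p^d,\qquad d\ge1\text{ an integer},\qquad p<\lambda<1 .$$

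Thus $d$ is the exponent $j_0$ of Lhote *et al.* (2005a), and powers of $p$ are excluded. We consider sequences of databases with $m\to\infty$, the threshold being fixed. The number of objects is arbitrary.

**Hypothesis 1 (uncorrelated attributes)**
*Uniformly over distinct attributes $a$ and $b$, we have $f(a)=p+o(1)$ and $f(ab)\le p^2+o(1)$.*

Negative correlations are allowed, which will be needed in Section 4. The next hypothesis is used only in Theorem 5.

**Hypothesis 2 (order four)**
*Uniformly over patterns $A$ of four attributes, we have $f(A)\le p^4+o(1)$.*

### 3.2 Probabilistic model

Both hypotheses are deterministic, but they cover a large family of random models. Draw the objects independently from any law under which the attributes are pairwise independent with probability $p$, and assume $n/\log m\to\infty$. By Hoeffding's inequality and a union bound, Hypothesis 1 holds with probability tending to one. If the attributes are 4-wise independent, so does Hypothesis 2.

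In these models our estimates hold in probability. They describe the database actually drawn, and we make no claim about averages.

### 3.3 Results

The first theorem says that the exponent needs nothing more than uncorrelated attributes.

**Theorem 1**
*Under Hypothesis 1, the numbers $F$, $C$ and $M$ are all $\Theta(m^d)$, and $F\ge(1-o(1))\binom md$.*

Independent attributes thus give the smallest possible leading constant for $F$. The largest one is

$$K(p,r)=\sup\ \limsup_{m\to\infty}\ F\Big/\binom md,$$

where the supremum is over all sequences satisfying Hypothesis 1. The proof of Theorem 1 shows that it is finite. The next two theorems determine it for $\lambda$ close to 1.

**Theorem 2**
*Suppose that $1/p$ is not a prime power (it need not be an integer). There is $\delta\in(0,1-p)$, depending only on $p$, such that for every $d\ge1$ and every $\lambda\in[1-\delta,1)$, Hypothesis 1 implies*

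$$F\sim C\sim M\sim\binom md .$$

When $t$ is a prime power, let $\sigma_d$ be the number of spanning subsets of $PG(d-1,t)$, and let $\beta_d$ be its number of bases. We have $\sigma_d>\beta_d$ for $d\ge2$.

**Theorem 3**
*Suppose that $t=1/p$ is a prime power. There is a sequence of databases with pairwise independent attributes of density $p$ such that, for all $d\ge 1$ and $\lambda\in(p,1)$,*

$$F\sim\frac{\sigma_d}{\beta_d}\binom md,\qquad C\sim\frac1{\beta_d}\binom md .$$

*Moreover, there is $\delta_d>0$, depending on $p$ and $d$, such that $K(p,r)=\sigma_d/\beta_d$ for $\lambda\in[1-\delta_d,1)$.*

In these databases, closed patterns compress the output by a factor $\sigma_d$, although no two attributes are correlated. The table gives $K(p,r)$ for $r$ slightly below $p^d$. Its last row is rounded.

| $1/p$ | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|
| $d=2$ | 4/3 | 11/6 | 13/5 | 19/5 | **1** | 247/28 |
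| $d=3$ | 3.3 | 34 | 1872 | $5.5\cdot10^5$ | **1** | $5.5\cdot10^{12}$ |

For smaller $\lambda$, the constant can exceed 1 even when $1/p$ is not a prime power. The dichotomy persists, however, for every fixed $\lambda$.

**Theorem 4**
*Fix $p$ and $\lambda\in(p,1)$, and let $d\to\infty$, so that $r\to0$.*

1. *If $1/p$ is a prime power, then $K(p,r)=2^{\Theta(1/r)}$.*
2. *Otherwise, $K(p,r)\le(1/r)^{O(1)}$.*
3. *If $p<1/2$ and $\lambda<2p$, then $K(p,r)\ge2^d/(d+1)$ for every $d$. In this range, a power of $1/r$ is therefore necessary in item 2.*

The implied constants depend on $p$ and $\lambda$. The limit in $m$ is taken first, inside the definition of $K$.

The last result of this section says how much independence makes the arithmetic disappear.

**Theorem 5**
*Under Hypotheses 1 and 2, we have $F\sim C\sim M\sim\binom md$ for all $p$, $d$ and $\lambda$. For $p=1/2$, there is a sequence with 3-wise independent attributes for which $F\sim\binom md$ fails for all $d\ge3$ and all $\lambda$.*

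## 4 Results with the attribute/value framework

We now start from $m_1$ attributes that each take one of $t\ge2$ values. Each is split into $t$ boolean attributes, so that $m=tm_1$ and $p=1/t$. For independent uniform values, Lhote *et al.* (2005a) obtain the equivalent $\binom{m_1}{d}t^d$. We keep only a condition on pairs.

**Hypothesis 3 (balanced pairs)**
*Uniformly over pairs of distinct multi-valued attributes, each of the $t^2$ pairs of values has frequency $t^{-2}+o(1)$.*

Orthogonal arrays of strength two are examples.

**Theorem 6**
*Under Hypothesis 3, the numbers $F$, $C$ and $M$ are $\Theta(m_1^d)$. Furthermore:*

1. *If $t$ is not a prime power and $\lambda\ge1-\delta$, then $F\sim C\sim M\sim\binom{m_1}dt^d$.*
2. *If $t$ is a prime power, some sequence satisfying Hypothesis 3 has $F\sim\frac{\sigma_d}{\beta_d}\binom{m_1}dt^d$ for all $d$ and $\lambda$. This constant is the largest possible for $\lambda\ge1-\delta_d$.*

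Hence, for $d\ge2$ and thresholds slightly below $t^{-d}$, the pair frequencies determine the asymptotic number of frequent patterns when attributes have 6 or 10 values. They do not when attributes have 5, 7, 8 or 9 values.

## 5 Open problems

1. What is the best $\delta$ in Theorem 2? Our proof uses compactness and gives no value.
2. What is $K(p,r)$ in the rest of the interval $(p^{d+1},p^d)$?
3. How large must $m$ be before densities $1/6$ and $1/7$ behave differently? Our theorems give no rate of convergence.

## 6 Conclusion

The polynomial law for frequent patterns has two parts of different strength. Its exponent follows from the absence of pairwise correlations. Its constant, and the equivalence between closed and frequent patterns, follow from a condition of order four. With a pairwise condition alone, the number of frequent patterns can exceed $\binom md$ by a factor exponential in $1/r$ exactly when $1/p$ is the order of a finite field.

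## A Proofs with the transactional framework

We first give the counting arguments (Theorems 1 and 3). We then attach a matroid to any large family of frequent patterns, and show that its triangles lower the frequency unless $t$ is a prime power. Theorems 2, 4 and 5 follow.

### A.1 Counting

Let $S$ be a set of objects. An attribute $x$ is *$\eta$-exceptional* for $S$ if

$$|\mu(S\cap\mathrm{support}(x))-p\,\mu(S)|>\eta .$$

It is $\eta$-exceptional for a pattern if it is so for the support of that pattern.

**Lemma 1**
*Assume Hypothesis 1.*

1. *There is $\rho=o(1)$ such that, whenever $\eta^2\ge2\rho$, every set $S$ has at most $4\mu(S)/\eta^2$ attributes that are $\eta$-exceptional.*
2. *For fixed $\ell$, every pattern of size $\ell$ has frequency at most $1/(1+\ell(t-1))+o(1)$.*

**Proof 1 (Lemma 1)**
Choose an object uniformly, and let $Y_a$ be the indicator of attribute $a$ minus $p$. Then $\mathbb EY_a^2\le1$, and $\mathbb EY_aY_b\le\rho$ for $a\ne b$, with $0\le\rho=o(1)$. Suppose that $k$ attributes are exceptional with deviations of the same sign. By Cauchy–Schwarz,

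$$k^2\eta^2<\Big(\mathbb E\,\mathbf 1_S\sum Y_a\Big)^2\le\mu(S)(k+k^2\rho),$$

so $k<2\mu(S)/\eta^2$. There are two signs, which gives item 1.

For item 2, the variable $p+\sum_{a\in A}Y_a$ equals $u=p+\ell(1-p)$ on the support of $A$. Its second moment is at most $pu+o(1)$. Hence $f(A)\le p/u+o(1)$. ∎

The same computation shows that $\ell$ pairwise independent events of probability $p$ satisfy

$$\Pr(\text{all occur})\le\frac1{1+\ell(t-1)}.\tag{2}$$

**Proof 2 (Theorem 1)**
Put $\eta=(1-p)(r-p^{d+1})/2$, and let $A$ be frequent. Start from $B=\emptyset$. While some $x\in A$ is not $\eta$-exceptional for $B$, add it to $B$. Such an $x$ is new, because the elements of $B$ have deviation $(1-p)f(B)>\eta$.

After $i$ additions, $f(B)\le p^i+\eta/(1-p)$. For $i=d+1$ this is less than $r$, so the process stops with $|B|\le d$. We call $B$ the *core* of $A$.

Every element of $A$ is exceptional for its core. By Lemma 1, we have $|A|\le4/\eta^2$, and each core belongs to at most $2^{4/\eta^2}$ patterns. Thus

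$$F\le2^{4/\eta^2}\sum_{i\le d}\binom mi,\qquad M\ge2^{-4/\eta^2}F .$$

Now put $\eta'=(1-p)(p^d-r)$. In all but $O(m^{d-1})$ ordered $d$-tuples, no entry is $\eta'$-exceptional for the set of its predecessors. Such a tuple has frequency at least $p^d-\eta'/(1-p)=r$. Hence almost all patterns of size $d$ are frequent. ∎

**Lemma 2**
*Under Hypothesis 1, if there are $o(m^d)$ frequent patterns of size $d+1$, then $F\sim C\sim M\sim\binom md$.*

**Proof 3 (Lemma 2)**
Only $O(m^{d-1})$ frequent patterns have a core of size less than $d$. Any other frequent pattern of size greater than $d$ has a core of size $d$ that lies in a frequent pattern of size $d+1$. There are $o(m^d)$ such cores, and each accounts for $O(1)$ patterns. Finally, almost all patterns of size $d$ are frequent, and only $o(m^d)$ of them have a frequent proper superset. ∎

**Proof 4 (Theorem 3)**
*Construction.* The objects are the vectors of $\mathbb F_t^\nu$, with $\nu\to\infty$. The attributes are the nonzero linear forms, taken up to scalars. An object contains a form when the form vanishes on it.

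A pattern of rank $i$ has frequency $p^i$. So the attributes are pairwise independent, the frequent patterns are those of rank at most $d$, and the closed ones are the flats among them. Almost all $d$-sets are linearly independent, so there are $(1+o(1))\binom md/\beta_d$ flats of rank $d$. Each is spanned by $\sigma_d$ patterns. Smaller ranks contribute $O(m^{d-1})$.

*Upper bound.* Put $N_i=(t^i-1)/(t-1)$. Let $\theta>0$ be small in terms of $p$ and $d$. Assume $\lambda\ge1-\theta$, and put $\eta=\theta(1-p)p^d$.

We count orderings $(x_1,\dots,x_\ell)$ of frequent patterns. Their length is bounded. Call step $j$ *regular* if $x_j$ is not $\eta$-exceptional for $\{x_1,\dots,x_{j-1}\}$. A prefix $A$ with $i$ regular steps has $f(A)\le p^i+\theta p^d$, so there are at most $d$ regular steps. Every other step has $O(1)$ choices. Hence the orderings with fewer than $d$ regular steps number $O(m^{d-1})$.

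Suppose there are exactly $d$ regular steps. A prefix $A$ containing $i$ of them satisfies $r\le p^{d-i}f(A)+\theta p^d$, and therefore

$$(1-2\theta)p^i\le f(A)\le(1+\theta)p^i .$$

If the next step is not regular, it lies in the set

$$X=\{x: f(A+x)\ge(1-2\theta)p^i\}\supseteq A .$$

Each element of $X$ is missing from a part of the support of $A$ of measure at most $3\theta p^i$. So $N_i+1$ elements of $X$ would form a pattern of frequency at least $(1-2\theta-3\theta(N_d+1))p^i$. Lemma 1 bounds this frequency by $1/(t^i+t-1)+o(1)$, which is a contradiction for small $\theta$. Thus $|X|\le N_i$.

It follows that there are at most $m^dw_\ell$ such orderings of length $\ell$, where

$$w_\ell=\sum_{\substack{J\subseteq\{1..\ell\}\\|J|=d}}\ \prod_{j\in\{1..\ell\}\setminus J}\max\big(0,\ N_{|J\cap\{1..j-1\}|}-(j-1)\big).$$

Now count the ordered spanning $\ell$-tuples of distinct points of $PG(d-1,t)$, according to the set $J$ of positions where the rank increases. Their number is

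$$w_\ell\prod_{i<d}(N_d-N_i)=w_\ell\,d!\,\beta_d .$$

Hence $\sum_\ell w_\ell/\ell!=\sigma_d/(d!\,\beta_d)$, and $F\le(\sigma_d/\beta_d+o(1))\binom md$. We take $\delta_d=\theta$. ∎

### A.2 The matroid of a large family

Call a sequence of databases *mixing* if, for every $\eta>0$, the number of $\eta$-exceptional attributes is $O(1)$, uniformly over the sets of objects. By Lemma 1, Hypothesis 1 implies mixing. Mixing is also preserved when the objects are restricted to sets whose measure is bounded away from zero. This is why we work with this weaker property.

Let $E$ be a fixed finite set. For a tuple $x\in\mathcal A^E$ and $I\subseteq E$, we write $x_I$ for the subtuple and $f(x_I)$ for the frequency of its set of entries. The letter $H$ denotes Shannon entropy.

**Lemma 3**
*In a mixing sequence, let $\mathcal F\subseteq\mathcal A^E$ be families with $|\mathcal F|\ge m^{d-o(1)}$. After passing to a subsequence and to subfamilies, the following holds for $x$ uniform in $\mathcal F$. For every $I\subseteq E$,*

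$$H(x_I)/\log m\to h(I),\qquad f(x_I)\to\varphi(I)\ \text{ uniformly on }\mathcal F .$$

*The limits have these properties.*

- **(a)** *The function $h$ is nondecreasing and submodular, its increments are at most 1, $h(\emptyset)=0$, and $h(E)\ge d$.*
- **(b)** *There is a random subset $W$ of $E$ such that $\varphi(I)=\Pr(I\subseteq W)$ for all $I$.*
- **(c)** *If $h(I+e)>h(I)$, then $\varphi(I+e)=p\,\varphi(I)$.*
- **(d)** *Let $J\subseteq E$ satisfy $h(J)\ge d$ and $\varphi(J)>p^{d+1}$. Then $h$ is the rank function of a matroid of rank $d$ on $J$. On subsets of $J$, the ratio $s(I)=\varphi(I)/p^{h(I)}$ is nonincreasing and lies in $(p,1]$.*
- **(e)** *If moreover Hypothesis 1 holds and each tuple has distinct entries, then any two elements of $J$ have rank 2.*

**Proof 5 (Lemma 3)**
Cut $[0,1]$ into $\lceil\log m\rceil$ equal intervals. Classify the tuples by the intervals containing the $2^{|E|}$ numbers $f(x_I)$, and keep the largest class. It still has size at least $m^{d-o(1)}$. Then take a subsequence along which all the quantities converge.

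Item (a) lists standard properties of entropy. For (b), take one tuple of $\mathcal F$, and let $W$ have the limit law of the set of those $e$ for which a random object contains $x_e$.

For (c), suppose $\varphi(I+e)\neq p\varphi(I)$. Then $x_e$ is always $\eta$-exceptional for $x_I$, for some fixed $\eta>0$. Hence $H(x_e\mid x_I)=O(1)$ and $h(I+e)=h(I)$.

For (d), add the elements of $J$ one by one, in any order. Each increase of $h$ multiplies $\varphi$ by $p$, and $\varphi$ never increases. So $h$ increases at most $d$ times. Each increase is at most 1 and their sum is at least $d$, so there are exactly $d$ increases, all equal to 1. As the order was arbitrary, $h$ is a matroid rank function on $J$. By (c), the ratio $s$ is nonincreasing. Finally, $s(\emptyset)=1$ and $s(J)>p$.

For (e), two elements $e,e'$ satisfy $\varphi(ee')\le p^2$. If $h(ee')\le1$, then $s(ee')\le p$, contrary to (d). ∎

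Call a matroid *exact* if its ground set has a random subset $W$ with $\Pr(I\subseteq W)=p^{h(I)}$ for all $I$. The next lemma is where the arithmetic of $t$ enters.

**Lemma 4**
*If $t$ is not a prime power, there is $c$ such that every simple exact matroid of rank $j$ has at most $cj^2$ elements.*

**Proof 6 (Lemma 4)**
The class of exact matroids is closed under minors. For a deletion, restrict $W$. For the contraction of $G$, condition on $G\subseteq W$. A simple exact matroid of rank 2 has at most $t+1$ elements, by (2).

By the Growth Rate Theorem, it remains to find, for each prime power $q$, a geometry $PG(j-1,q)$ that is not exact. Since $t>1$ is not a power of $q$, we can choose $j\ge2$ with $q^{j-2}<t<q^{j-1}$. If $PG(j-1,q)$ were exact, inclusion–exclusion and (1) would give

$$\Pr(W=\emptyset)=\sum_I(-1)^{|I|}p^{h(I)}=\prod_{i=0}^{j-1}(1-pq^i).$$

The last factor is negative and the others are positive, which is impossible. ∎

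A *$\delta$-triangle* is an ordered triple of attributes that has frequency at least $p^2-\delta$, and whose three pairs have frequency at most $p^2+\delta$. Any two of its members nearly imply the third.

**Lemma 5**
*If $t$ is not a prime power, there is $\delta\in(0,1-p)$ such that no mixing sequence has $m^{2-o(1)}$ $\delta$-triangles.*

**Proof 7 (Lemma 5)**
Fix $k\ge1$ with $2^k>c(2k+1)^2$, where $c$ comes from Lemma 4. If the statement fails, we will build a simple exact matroid with $2^k$ elements and rank at most $2k+1$.

*Step 1: an index set.* We define sets $E_i$ with marked ordered triples, together with disjoint subsets $U_i$ and $P_i$ of sizes $2i$ and $2^i$. Start from $E_0=P_0=\{e_0\}$ and $U_0=\emptyset$.

To obtain $E_{i+1}$, add two new elements $a,b$ to $E_i$ and mark $(a,e_0,b)$. Then take two copies of the result and identify them along $U_i+b$. With primes denoting the second copy, set

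$$U_{i+1}=U_i+a+a',\qquad P_{i+1}=P_i\cup P_i' .$$

A set *generates* the elements obtained from it by repeatedly adding the third element of a marked triple. We claim that $U_i+e$ generates $E_i$ for every $e\in P_i$. For the induction step, we may take $e\in P_i$ by symmetry. Then $U_{i+1}+e$ generates $E_i$, then $b$, then $e_0'$, and then $E_i'$.

*Step 2: many tuples.* Let $\delta\le p^2(1-p)/4$, and suppose that a mixing sequence has a set $\mathcal T$ of $m^{2-o(1)}$ $\delta$-triangles. Each member of a triangle deviates by at least $p^2(1-p)/2$ on the support of the other two. So two members leave $O(1)$ choices for the third.

Call an attribute *popular* if it is the middle entry of at least $|\mathcal T|/(2m)$ triangles. At least half of the triangles have a popular middle entry, and each attribute lies in $O(m)$ triangles. Hence there are $m^{1-o(1)}$ popular attributes.

Let $\mathcal F_i\subseteq\mathcal A^{E_i}$ consist of the tuples in which $x_{e_0}$ is popular and every marked triple carries a triangle. We claim that $|\mathcal F_i|\ge m^{2i+1-o(1)}$. This holds for $i=0$. Each tuple of $\mathcal F_i$ extends to $a,b$ in at least $m^{1-o(1)}$ ways. Two extended tuples that agree on $U_i+b$ give a tuple of $\mathcal F_{i+1}$. By Cauchy–Schwarz, the number of such pairs is at least

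$$\big(m^{2i+2-o(1)}\big)^2/m^{2i+1}=m^{2i+3-o(1)} .$$

*Step 3: a nearly exact matroid.* Apply Lemma 3 to $\mathcal F_k$, with $2k+1$ in place of $d$. By (c), the third element of a marked triple adds nothing to $h$ over the other two. By submodularity, generation does not increase $h$.

The generating set $U_k+e_0$ has $2k+1$ elements and satisfies $h(U_k+e_0)=h(E_k)\ge2k+1$. By (c), $\varphi(U_k+e_0)=p^{2k+1}$. Each generation step lowers $\varphi$ by at most $2\delta$, so

$$\varphi(E_k)\ge p^{2k+1}-2|E_k|\delta .$$

For small $\delta$, item (d) applies. Thus $h$ is a matroid of rank $2k+1$, and for every $I$,

$$1-2|E_k|\,t^{2k+1}\delta\le s(I)\le1.\tag{3}$$

*Step 4: the matroid is simple on $P_k$.* We show by induction on $i$ that, in any copy of $E_i$ of rank at least $2i+1$, two distinct elements of $P_i$ have rank 2. There is nothing to prove for $i=0$.

Suppose $h(E_{i+1})\ge2i+3$. Since $E_i+a+a'$ generates $E_{i+1}$, we have $h(E_i)\ge2i+1$, and likewise for $E_i'$. This settles the pairs inside $P_i$ or inside $P_i'$. For $e\in P_i$ and $g\in P_i'$, the set $U_i+b+e+g$ generates $E_i$ and $E_i'$, and then $a$ and $a'$. Hence $2i+3\le2i+1+h(eg)$, so $h(eg)=2$.

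*Step 5: the limit.* If the lemma fails, Steps 2 to 4 apply for arbitrarily small $\delta$. There are finitely many matroids on $E_k$, and the laws of $W$ form a compact set. Letting $\delta\to0$ in (3) gives an exact matroid of rank $2k+1$ that is simple on $P_k$. This contradicts the choice of $k$. ∎

From now on, when $t$ is not a prime power, $\delta$ is the constant of Lemma 5. We say that $\{a,b,c\}$ is a *triangle over $G$* if

$$h(G+a+b)=h(G+a+c)=h(G+b+c)=h(G+a+b+c)=h(G)+2 .$$

**Lemma 6**
*Suppose that $t$ is not a prime power, and let $J$ be as in Lemma 3(d). If $\{a,b,c\}\subseteq J$ is a triangle over $G\subseteq J$, then*

$$s(G+a+b+c)<(1-\delta)\,s(G).$$

**Proof 8 (Lemma 6)**
We have $H(x_a,x_b,x_c\mid x_G)=(2+o(1))\log m$. So some value $g$ of $x_G$ occurs in $\mathcal F$ with at least $m^{2-o(1)}$ different triples $(x_a,x_b,x_c)$. Restrict the database to the support of $g$. Its measure tends to $\varphi(G)>0$, so the restricted sequence is mixing.

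In the restricted database, the pairs inside these triples have frequency $p^2+o(1)$, by (c). The triples have frequency

$$p^2\,s(G+a+b+c)/s(G)+o(1).$$

If the ratio were at least $1-\delta$, they would be $\delta$-triangles for large $m$, contrary to Lemma 5. ∎

**Proof 9 (Theorem 2)**
By Lemma 2, it suffices to show that there are $o(m^d)$ frequent patterns of size $d+1$. Suppose not. Along a subsequence there are $\Omega(m^d)$ of them. List each one as a tuple and apply Lemma 3.

Since $\varphi(E)\ge r$, we obtain a matroid of rank $d$ on $d+1$ elements, with $s(E)\ge\lambda$. It has a circuit, which has at least three elements $a,b,c$ by (e). These form a triangle over the rest $G$ of the circuit. Lemma 6 gives

$$\lambda\le s(E)\le s(G+a+b+c)<1-\delta,$$

a contradiction. ∎

### A.3 All thresholds

For $0<\varepsilon\le(1-p)/2$, the *container* of a frequent pattern $D$ is

$$\Gamma(D)=\{x: f(D+x)\ge(1-\varepsilon)f(D)\}\supseteq D .$$

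Its elements are $\eta$-exceptional for $D$ with $\eta=(1-p)f(D)/3$. So, for large $m$, Lemma 1 gives

$$|\Gamma(D)|\le\frac{36}{(1-p)^2\,r}.\tag{4}$$

This bound is exponential in $d$. When $t$ is not a prime power, it can almost always be replaced by a linear one.

**Lemma 7**
*Suppose that $t$ is not a prime power. There are $\varepsilon$ and $c_1$, depending only on $p$ and $\lambda$, with the following property. For every $d$, under Hypothesis 1, all but $o(m^d)$ frequent patterns $D$ satisfy $|\Gamma(D)|\le c_1(d+1)$.*

**Proof 10 (Lemma 7)**
Put $\ell=\lfloor t^2+t+1\rfloor$. Choose an integer $k$ with $(1-\delta)^k\le p$, and put $z=2k+\ell+1$ and $c_1=\ell^{2k}$. Choose $\varepsilon\in(0,(1-p)/2]$ with $(1-z\varepsilon)\lambda>p$.

Suppose the statement fails. By (4), along a subsequence, $\Omega(m^d)$ of the offending patterns have the same size and containers of the same size. List each container as a tuple indexed by $E$, with a fixed subset $J_0$ indexing $D$. Apply Lemma 3. We will show that $|E|\le c_1(d+1)$, which is a contradiction.

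For every $e$ we have $\varphi(J_0+e)>p\varphi(J_0)$, so $h(J_0+e)=h(J_0)$. By submodularity, $h(J_0)=h(E)\ge d$.

Call $I$ *small* if $|I\setminus J_0|\le z$. For a small set,

$$\varphi(J_0\cup I)\ge(1-z\varepsilon)r>p^{d+1}.$$

So items (d) and (e) and Lemma 6 apply to $J_0\cup I$. In particular, $h(E)=d$.

Call $R\subseteq E$ *separated over $G$* if $h(G+u+v)=h(G)+2$ for all distinct $u,v\in R$. By (e), the set $E$ is separated over $\emptyset$.

*Contraction step.* Let $R$ be separated over $G$. Suppose $h(G+b)=h(G)+1$ and $|(G+b)\setminus J_0|\le2k$. We claim that some $R'\subseteq R$ is separated over $G+b$ and satisfies $|R|\le\ell|R'|+1$. If $b$ lies in no triangle over $G$, we claim that $|R|\le|R'|+1$.

At most one $u\in R$ satisfies $h(G+b+u)=h(G+b)$, since two such elements would not be separated over $G$. Remove it. On the remaining elements, write $u\approx v$ if $h(G+b+u+v)=h(G)+2$. By submodularity, this is an equivalence relation. Two distinct equivalent elements form a triangle with $b$ over $G$. Two inequivalent elements are separated over $G+b$. Let $R'$ contain one element of each class.

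It remains to show that each class has at most $\ell$ elements. Suppose that $L$ consists of $\ell+1$ equivalent elements. Then $G\cup L$ is small and has rank $h(G)+2$. Conditionally on $G\subseteq W$, the events $u\in W$ for $u\in L$ are pairwise independent with probability $p$, by (c). They all occur with probability $p^2s(G\cup L)/s(G)>p^3$. Then (2) gives $\ell+1<t^2+t+1$, which is false. This proves the claim.

*Iteration.* Start from $G=\emptyset$ and $R=E$. While $h(G)<d$, choose $b\in J_0$ with $h(G+b)=h(G)+1$.

- If $b$ lies in no triangle over $G$, apply the contraction step and replace $G$ by $G+b$.
- Otherwise, take a triangle $\{b,u,v\}$ over $G$. Apply the step to $b$ and then to $u$, and replace $G$ by $G+b+u+v$. The set $R$ stays separated, because $v$ does not increase the rank of $G+b+u$.

A move of the second kind adds at most two elements outside $J_0$. By Lemma 6, it multiplies $s(G)$ by less than $1-\delta$. A $k$-th such move would therefore give a small set $G$ with $s(G)<p$, which is impossible. So all the steps are legitimate.

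There are $d$ contraction steps in total, and at most $2k$ of them involve the factor $\ell$. At the end $h(G)=h(E)$, so $|R|\le1$. Going backwards gives $|E|\le\ell^{2k}(d+1)$. ∎

**Proof 11 (Theorem 4)**
*Upper bounds.* Take $\varepsilon=(1-p)/2$ if $t$ is a prime power, and $\varepsilon$ from Lemma 7 otherwise. Let $\eta$ be as in Proof 2. Since $\lambda$ is fixed, $\eta=\Theta(r)$.

Patterns with a core of size less than $d$ number $O(m^{d-1})$. Let $A$ be a frequent pattern with a core $B$ of size $d$, so that $f(B)\le2p^d$. Start from $D=B$. While $A\not\subseteq\Gamma(D)$, add to $D$ an element of $A\setminus\Gamma(D)$.

Each addition multiplies $f(D)$ by less than $1-\varepsilon$, and $f(D)$ stays above $p^{d+1}$. So there are at most $j=\lceil\ln(2t)/\varepsilon\rceil$ additions. The added attributes are $\eta$-exceptional for $B$. Hence $A$ lies in the container of one of at most

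$$\binom md(1+4/\eta^2)^j=\binom md\,(1/r)^{O(1)}$$

frequent patterns $D$. By (4), it follows that $K(p,r)\le2^{O(1/r)}$.

If $t$ is not a prime power, Lemma 7 shows that all but $o(m^d)$ of these containers have at most $2^{c_1(d+1)}=(1/r)^{O(1)}$ subsets. By (4), the others contribute $o(m^d)$ patterns. This proves item 2.

*Lower bound in item 1.* Theorem 3 gives $K(p,r)\ge\sigma_d/\beta_d$. Every superset of a basis spans, so $\sigma_d\ge2^{N_d-d}$. Also $\beta_d\le N_d^d$ and $N_d\ge t^{d-1}=\lambda p/r$. Hence $\log K(p,r)=\Omega(1/r)$.

*Item 3.* Take the nonzero linear forms on $\mathbb F_2^\nu$ as attributes. A random object chooses a uniform vector, and keeps each form vanishing on it independently with probability $q_\nu$. Here $q_\nu$ is rational and tends to $2p$. Repeating objects realizes this law as a finite database. We have

$$f(A)=2^{-\operatorname{rank}A}q_\nu^{|A|},$$

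so Hypothesis 1 holds.

A pattern of size $d+1$ and rank $d$ has frequency tending to $2p^{d+1}>r$. Each linearly independent $d$-set lies in $2^d-1-d$ such patterns, and each pattern is obtained at most $d+1$ times. Therefore

$$K(p,r)\ge1+\frac{2^d-1-d}{d+1}=\frac{2^d}{d+1}.\qquad ∎$$

**Proof 12 (Theorem 5)**
By Lemma 2, it suffices to exclude a subsequence with $\Omega(m^d)$ frequent patterns of size $d+1$. As in Proof 9, Lemma 3 would give a matroid of rank $d$ on $d+1$ elements, with a circuit of size at least three.

Take $a,b$ in the circuit and put $G=E\setminus\{a,b\}$. The sets $G+a$ and $G+b$ are bases, so

$$H(x_a\mid x_G)+H(x_b\mid x_G)=(2+o(1))\log m.\tag{5}$$

Moreover, $\varphi(ab)=p^2$, $\varphi(G)=p^{d-1}$ and $\varphi(E)\ge r>p^2\varphi(G)$.

Fix a value $g$ of $x_G$. Among the pairs $\{x_a,x_b\}$ that complete it in $\mathcal F$, take a maximal family of disjoint pairs. Regard each of these pairs as one new attribute, present when both its members are.

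The new attributes have frequency $p^2+o(1)$. By Hypothesis 2, any two of them have joint frequency at most $p^4+o(1)$. With $p^2$ in place of $p$, they are all $\eta$-exceptional for $g$, where $\eta=(r-p^{d+1})/2$. The computation of Lemma 1 shows that there are at most $4/\eta^2$ of them. So a set $V_g$ of at most $8/\eta^2$ attributes meets every pair that completes $g$.

Given $x_G=g$ and one bit telling whether $x_a\in V_g$, one of $x_a,x_b$ has only $O(1)$ possible values. The left side of (5) is therefore at most $\log m+O(1)$, a contradiction.

For the second assertion, use the construction of Proof 4 with $t=2$, keeping only the forms with an odd number of nonzero coefficients. Any three of them are linearly independent, so the attributes are 3-wise independent. The sum of three of them is again an attribute. For $d\ge3$, every linearly independent $d$-set therefore lies in a pattern of size $d+1$ and frequency $p^d$. Hence

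$$F\ge\Big(1+\frac1{d+1}-o(1)\Big)\binom md.\qquad ∎$$

## B Proofs with the attribute/value framework

**Proof 13 (Theorem 6)**
Summing over the values of a second attribute shows that each boolean attribute has frequency $1/t+o(1)$. Two boolean attributes have joint frequency $0$ if they come from the same multi-valued attribute, and $t^{-2}+o(1)$ otherwise. So Hypothesis 1 holds. Since $\binom md\sim\binom{m_1}dt^d$, Theorems 1 to 3 give every statement except the example.

For the example, the objects are the vectors of $\mathbb F_t^\nu$. Choose one nonzero linear form in each class of proportional forms. These $m_1$ forms are the multi-valued attributes, and their value on an object is obtained by evaluation. Hypothesis 3 holds exactly.

A pattern is now a system of linear equations. It is frequent if and only if it is consistent and has rank at most $d$. A consistent system of rank $d$ is specified by three choices:

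- a flat of rank $d$, in $(1+o(1))\binom{m_1}d/\beta_d$ ways;
- consistent values on this flat, in $t^d$ ways;
- a spanning subset of the flat, in $\sigma_d$ ways.

Smaller ranks contribute $O(m_1^{d-1})$. ∎
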